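\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}_\alpha}
\newcommand{\cG}{\mathcal{G}_\alpha}
\newcommand{\cB}{\mathcal{B}_\alpha}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pow}{power}

\title{A matching lower bound for stable combination tests under hidden clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the power of the stable combination test (SCT) of \citet{LR} can be improved without losing its robustness to clustering. We consider equal weights, index $1<\alpha<2$ and skewness $\beta>-1$. Suppose that $n$ null p-values come in unobserved batches, each p-value being uniform given the earlier batches. The batch sizes may depend on the past, and their $\alpha$th powers sum to at most $Kn$ for a fixed $K>1$. With an explicit critical value, the SCT controls its size over this class for every $n$. Every test that does so needs, up to a constant factor, as many signals as the SCT. This holds against all independent mixture alternatives whose signal p-values have a concave distribution function $H$ with $H(1/2)\ge2/3$. For fixed dependence graphs, defined in a weak sense, it holds up to a factor $(\log n)^{1/\alpha}$. For sparse normal means we obtain an exact detection boundary, which moves from the Bonferroni boundary to the Ingster--Donoho--Jin boundary as $\alpha$ goes from 1 to 2. For independent clusters, the same curve is the boundary for both error probabilities to vanish.

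\noindent\textit{key words and phrases}: Dependence graph; detection boundary; minimax lower bound; p-value combination; stable distribution.
\end{abstract}

\section{Introduction}

A test that combines many p-values has two tasks. It should detect a small number of signals, and it should not mistake dependence for signal. The Bonferroni test is valid under any dependence but misses signals that are numerous and individually weak. Higher criticism detects such signals, but its calibration relies on independence. It is natural to ask what can be achieved between these two extremes.

Heavy-tailed additive tests are candidates. They include the harmonic mean p-value \citep{W19} and the Cauchy combination test \citep{LX}. \citet{LR} placed the latter in the family of stable combination tests (SCTs), indexed by a stability parameter $\alpha$ and a skewness parameter $\beta$; see also \citet{W21}. They obtained asymptotic size control under mixing and anti-clustering assumptions. For $n^\gamma$ normal signals of magnitude $\sqrt{2r\log n}$, with $\gamma<1/2$, their condition for consistency is
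\begin{equation}\label{eq:LR}
\sqrt r+\sqrt\gamma>\max\{\sqrt\alpha,1\}.
\end{equation}
This condition gets stronger as $\alpha$ increases past 1. Their simulations suggest a different picture, in which $\alpha\approx1.5$ has more power than $\alpha=1$ but tolerates less dependence.

Other work has mostly supported tail indices of at most 1. \citet{FTC} proved optimality for such indices when $\gamma<1/4$, where the Bonferroni test is optimal as well. \citet{GMWW} showed that these indices give validity at vanishing levels under tail dependence. \citet{VW} calibrated generalized means under arbitrary dependence, and \citet{Ota} and \citet{YX} give recent calibration results for a growing number of tests. The standard lower bounds for sparse detection assume independence \citep{Ing,DJ,CW} or a known Gaussian covariance \citep{HJ,KG}. They do not measure the cost of being valid under unknown dependence. We know of no earlier result that makes an index between 1 and 2 optimal for $\gamma>1/4$.

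This paper gives such a result. The index $\alpha$ turns out to be the number of moments that the sizes of hidden clusters are assumed to have. Under that assumption we calibrate the SCT in finite samples, bound its power, and prove a matching bound for all tests. For sparse normal means with randomly placed signals, the resulting detection boundary is
\begin{equation}\label{eq:boundary}
r_\alpha(\gamma)=
\begin{cases}
(1-\sqrt\gamma)^2, & 0<\gamma\le1/\alpha^2,\\
(\alpha-1)(1/\alpha-\gamma), & 1/\alpha^2<\gamma<1/\alpha,\\
0, & 1/\alpha\le\gamma<1.
\end{cases}
\end{equation}
For independent tests and $1<\alpha<2$, condition \eqref{eq:LR} can thus be weakened to $r>r_\alpha(\gamma)$, and the SCT is powerless if $r<r_\alpha(\gamma)$. Below this curve we construct clustered null distributions which, after shuffling, are indistinguishable from the alternative. The construction is the main step of the paper.

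Section \ref{sec:main} defines the dependence classes and states the results on size, power and lower bounds. Section \ref{sec:normal} treats sparse normal means, and Section \ref{sec:concl} gives conclusions. All theorems are proved in the appendices.

We fix $1<\alpha<2$, $-1<\beta\le1$ and a level $s\in(0,1)$, and we take $n\ge2$. The variable $W$ has the law $\bm S(\alpha,\beta)$ in the S1 parametrization of \citet{Nolan}, that is,
\[
E\exp(iuW)=\exp\{-|u|^\alpha[1-i\beta\tan(\pi\alpha/2)\operatorname{sign}u]\}.
\]
In particular $EW=0$. Its distribution function is $F$, and we put $h(q)=F^{-1}(1-q)$, $t_s=h(s)$ and $\bar t_s=E(W\mid W>t_s)$. Note that $\bar t_s>\max\{t_s,0\}$. The uniform law on $[0,1]$ is denoted by $U$, and laws are identified with their distribution functions.

\section{Stable Combination Test under Hidden Clustering}\label{sec:main}

For p-values $\bm p=(p_1,\dots,p_n)$, the SCT statistic with equal weights is
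\[
T_n(\bm p)=n^{-1/\alpha}\sum_{i=1}^nh(p_i).
\]
It has the law of $W$ if the p-values are independent and uniform. The \emph{original SCT} rejects when $T_n>t_s$.

We consider three versions of the global null hypothesis, each with a parameter $K\ge1$. The statistician knows $K$ but not the underlying partition or graph.

\begin{assumption}[Clusters]\label{a:C}
The p-values are uniform. There is a nonrandom partition of $\{1,\dots,n\}$ into sets $B_t$ such that the vectors $(p_i)_{i\in B_t}$ are independent and $\sum_t|B_t|^\alpha\le Kn$.
\end{assumption}

\begin{assumption}[Graph]\label{a:G}
The p-values are uniform. There is a nonrandom graph on $\{1,\dots,n\}$ such that the $p_i$, $i\in A$, are mutually independent whenever $A$ contains no edge. With $d_i$ equal to one plus the degree of $i$, we have $\sum_id_i^{\alpha-1}\le Kn$.
\end{assumption}

\begin{assumption}[Batches]\label{a:B}
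There are a filtration $(\cF_t)_{t=0}^n$ and a random partition $B_1,\dots,B_n$ of $\{1,\dots,n\}$, with empty sets allowed, such that $\sum_t|B_t|^\alpha\le Kn$. The set $B_t$ is $\cF_{t-1}$-measurable, and $p_i1\{i\in B_t\}$ is $\cF_t$-measurable. On the event $\{i\in B_t\}$, the conditional law of $p_i$ given $\cF_{t-1}$ is uniform.
\end{assumption}

Denote the three classes of joint laws by $\cC(K)$, $\cG(K)$ and $\cB(K)$. The first is contained in each of the other two. A test is any measurable function $\phi:[0,1]^n\to[0,1]$. Its size over a class $\mathcal N$ is $\size(\phi;\mathcal N)=\sup_{P\in\mathcal N}E_P\phi$.

\begin{remark}
Dependence within a cluster is unrestricted, and one cluster may contain of the order of $n^{1/\alpha}$ tests. Cluster sizes without a second moment are also a concern in econometrics \citep{CSW}. Assumption \ref{a:G} is weaker than the usual definition of a dependency graph. It covers $m$-dependent sequences with $K=(2m+1)^{\alpha-1}$. Formally, it allows arbitrary dependence at $\alpha=1$ and asks for a bounded average degree at $\alpha=2$. Our assumptions neither imply nor follow from those of \citet{LR}, which allow dependence of infinite range but need an ordering of the tests and exclude clusters of extremes.
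\end{remark}

\subsection{Size}

The \emph{adjusted SCT} rejects when $T_n>K^{1/\alpha}\bar t_s$.

\begin{theorem}\label{t:size}
For every $n$ and $K\ge1$, the adjusted SCT has size at most $s$ over $\cG(K)\cup\cB(K)$. If $K_n\to1$, then the rejection probability of the original SCT tends to $s$ uniformly over $\cG(K_n)$.
\end{theorem}

The proof shows that $T_n$ is smaller than $K^{1/\alpha}W$ in convex order. It combines stability with two known ideas: the convex bound for dependent sums \citep{MN}, and the splitting of a graph-dependent sum into independent sums \citep{Jan}.

\begin{remark}
No constant smaller than $\bar t_s$ works for all $n$ and $K$. Take a single cluster and $K=n^{\alpha-1}$. With probability $s'>s$ draw all p-values independently and uniformly from $(0,s')$, and otherwise from $(s',1)$. In the first case $T_n/K^{1/\alpha}\to\bar t_{s'}$ by the law of large numbers, and $\bar t_{s'}\to\bar t_s$ as $s'\downarrow s$. This is the familiar equivalence between worst-case quantiles and expected shortfall \citep{PR}.
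\end{remark}

\subsection{Power}

Under the alternative, each test carries a signal with probability $\epsilon$, and a signal p-value has law $H$. Both may depend on $n$.

\begin{assumption}\label{a:alt}
Each p-value has law $G=(1-\epsilon)U+\epsilon H$, where $0<\epsilon\le1$. The distribution function $H$ is continuous and concave on $[0,1]$, with $H(0)=0$, $H(1)=1$ and $H(1/2)\ge2/3$.
\end{assumption}

Concavity means that signal p-values have a nonincreasing density. The last condition keeps $H$ away from the uniform law. Put
\begin{equation}\label{eq:Lambda}
J=\lfloor\log_2n\rfloor,\qquad q_j=2^{-j},\qquad\lambda_j=n\epsilon H(q_j),\qquad
\Lambda=\sum_{j=0}^J\frac{\lambda_j}{(nq_j)^{1/\alpha}}.
\end{equation}
Here $\lambda_j$ is the expected number of signal p-values below $q_j$, and $nq_j$ is the expected number of p-values below $q_j$ under the null.

\begin{theorem}\label{t:power}
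Let Assumption \ref{a:alt} hold with $p_i=G^{-1}(U_i)$, where the law of $(U_1,\dots,U_n)$ is in $\cG(K)\cup\cB(K)$. Then the power of the adjusted SCT, and hence of the original SCT, is at least
\[
1-CK\Lambda^{1-\alpha},
\]
where $C$ depends only on $\alpha$, $\beta$ and $s$.
\end{theorem}

\subsection{Lower bounds}

The SCT is therefore consistent when $K$ is fixed and $\Lambda\to\infty$. Our main result is a converse that applies to every test. Write $\pow(\phi;\epsilon,H)$ for the expectation of $\phi$ when the p-values are \emph{independent} with law $G$.

\begin{theorem}\label{t:lower}
Let Assumption \ref{a:alt} hold, let $K>1$, and put $\kappa=\min\{K-1,1/2\}$. There is a constant $C$, depending only on $\alpha$, such that for every $n$ and every test $\phi$,
\begin{enumerate}
\item[(i)] $\pow(\phi;\epsilon,H)\le\size(\phi;\cB(K))+C\kappa^{-1/\alpha}\Lambda$,
\item[(ii)] $\pow(\phi;\epsilon,H)\le\size(\phi;\cG(K))+C\kappa^{-1/\alpha}(\log n)^{1/\alpha}\Lambda$.
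\end{enumerate}
If $K$ is fixed and $\Lambda\le n^{-c}$ for a fixed $c>0$ and all large $n$, then every sequence of tests satisfies
\begin{enumerate}
\item[(iii)] $\pow(\phi_n;\epsilon,H)\le e^{\lceil2/c\rceil}\size(\phi_n;\cC(K))+o(1)$.
\end{enumerate}
\end{theorem}

To imitate the alternative, a null distribution must usually produce an excess of small p-values on every scale $q_j$, although the expected excess is zero. We treat the required excess as a debt and use each batch for a fair bet, in the manner of bold play \citep{DS}. A batch either repays the whole debt or adds its own small p-values to it. The bound on the batch sizes lets the debt grow to order $(nq_j)^{1/\alpha}$. A debt that starts at $\lambda_j$ therefore remains unpaid with probability at most of order $\lambda_j/(nq_j)^{1/\alpha}$. Summing over scales gives $\Lambda$.

Since $\Lambda$ is proportional to $\epsilon$, Theorems \ref{t:power} and \ref{t:lower}(i) immediately give the following.

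\begin{corollary}\label{c:opt}
For $K>1$ and $0<\delta<1$ there is a constant $M=M(\alpha,\beta,s,K,\delta)$ such that the following holds for all $n$, and all $\epsilon\le1/M$ and $H$ as in Assumption \ref{a:alt}. If some test of size at most $s$ over $\cB(K)$ has power at least $s+\delta$ against the independent alternative $(\epsilon,H)$, then the adjusted SCT has power at least $1-\delta$ against the independent alternative $(M\epsilon,H)$.
\end{corollary}

The competing test may be designed with full knowledge of $\epsilon$ and $H$. The SCT uses neither.

\section{Sparse Normal Means}\label{sec:normal}

Let $X_i=\mu_i+Z_i$ and $p_i=2[1-\Phi(|X_i|)]$, where each $Z_i$ is standard normal. The means are independent of each other and of $\bm Z=(Z_1,\dots,Z_n)$. Each satisfies $|\mu_i|=\sqrt{2r\log n}$ with probability $n^{\gamma-1}$, and $\mu_i=0$ otherwise. This is the mixture version of the alternative in \citet{LR}.

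\begin{theorem}\label{t:normal}
Fix $K>1$, $0<\gamma<1$ and $r>0$, and let $r_\alpha$ be given by \eqref{eq:boundary}.
\begin{enumerate}
\item[(i)] Suppose that $r>r_\alpha(\gamma)$ and that the law of $(\Phi(Z_i))_{i\le n}$ is in $\cG(K)$. Then the powers of the adjusted and the original SCT tend to 1.
\item[(ii)] Suppose that $r<r_\alpha(\gamma)$ and that the $Z_i$ are independent. Then tests of size at most $s$ over $\cG(K)$, or over $\cB(K)$, have power at most $s+o(1)$. Tests whose size over $\cC(K)$ tends to 0 have power tending to 0. The power of the original SCT tends to $s$.
\end{enumerate}
\end{theorem}

Part (i) holds for each $s$, so it also holds if $s$ tends to 0 slowly enough. Hence $r_\alpha$ is the boundary for both error probabilities to vanish in all three classes.

\begin{remark}
The gap between \eqref{eq:LR} and \eqref{eq:boundary} can be large. The simulations of \citet{LR} include $\gamma=0.43$ and $\alpha=1.9$. There \eqref{eq:LR} asks for $r$ above about $0.52$, whereas $r_\alpha(\gamma)\approx0.087$.
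\end{remark}

\begin{remark}
At $\alpha=1$, formula \eqref{eq:boundary} is the boundary of the Bonferroni test. At $\alpha=2$ it is the optimal boundary under independence, which higher criticism attains for $\gamma<1/2$ \citep{Ing,DJ}. For $1<\alpha<2$, we have $r_\alpha(\gamma)<r_1(\gamma)$ when $\gamma>1/\alpha^2$, and $r_\alpha(\gamma)>r_2(\gamma)$ when $1/4<\gamma<1/2$. In the latter range the SCT is not optimal if independence is known. However, the proof of Theorem \ref{t:normal} shows that $\Lambda$ is polynomially small below $r_\alpha$. By Theorem \ref{t:lower}(ii), any test that is consistent under independence at a single point below $r_\alpha$ has size tending to 1 over $\cG(K)$, for every $K>1$. This applies in particular to higher criticism.
\end{remark}

\section{Conclusion}\label{sec:concl}

For $1<\alpha<2$, choosing the index of a stable combination test amounts to choosing a moment condition on hidden clusters. Under the batch version of that condition, no valid test saves more than a constant factor in the number of signals, for the mixture alternatives considered here. Two questions remain open. We do not know whether the logarithm in Theorem \ref{t:lower}(ii) is needed. For independent clusters we have found the boundary for vanishing error probabilities, but not the boundary at a fixed level.

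\begin{appendices}
\numberwithin{equation}{section}

\section{Technical Lemmas}

Lemmas \ref{l:convex} and \ref{l:moment} control sums under the null. Lemma \ref{l:split} splits the signal distribution by scale.

Under Assumption \ref{a:G} we use the random set from the proof of the Caro--Wei bound \citep[see][]{AS}. Order the vertices uniformly at random, independently of $\bm p$, and let $I$ be the set of vertices that precede all their neighbors. Then $I$ is nonempty, contains no edge, and satisfies $\Pr(i\in I)=1/d_i$. For all real $x_1,\dots,x_n$,
\begin{equation}\label{eq:CW}
\sum_ix_i=\sum_A\Pr(I=A)\sum_{i\in A}d_ix_i,
\qquad E\sum_{i\in I}d_i^\alpha=\sum_id_i^{\alpha-1}\le Kn.
\end{equation}

\begin{lemma}\label{l:convex}
If the law of $\bm p$ is in $\cG(K)\cup\cB(K)$ and $f$ is convex and Lipschitz, then
\[
Ef\Big(\sum_ih(p_i)\Big)\le Ef\big((Kn)^{1/\alpha}W\big).
\]
\end{lemma}

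\begin{proof}
First consider a graph. Put $\sigma=(Kn)^{1/\alpha}$ and $\sigma_A=(\sum_{i\in A}d_i^\alpha)^{1/\alpha}$. If $A$ is nonempty and contains no edge, then $V_A=\sigma_A^{-1}\sum_{i\in A}d_ih(p_i)$ has the law of $W$ by stability. By \eqref{eq:CW} and Jensen's inequality,
\[
\sum_ih(p_i)=\sum_A\Pr(I=A)\sigma_AV_A,\qquad\sum_A\Pr(I=A)\sigma_A\le\sigma.
\]
The sum is thus a convex combination, with nonrandom coefficients, of the variables $\sigma V_A$ and 0. The claim follows because $f(0)\le Ef(\sigma W)$.

For batches, put $u(x,v)=Ef(x+v^{1/\alpha}W)$ for $v\ge0$. This function is convex in $x$, and $u(x,v)\ge f(x)$. Stability gives $Eu(x+mW,v)=u(x,v+m^\alpha)$ for $m\ge0$. Let $S_t$ be the sum of the $h(p_i)$ over the first $t$ batches. Let $v_t=Kn-\sum_{l\le t}|B_l|^\alpha$, which is nonnegative and $\cF_{t-1}$-measurable. On the event $|B_t|=m\ge1$,
\[
E[u(S_t,v_t)\mid\cF_{t-1}]
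\le\frac1m\sum_{i\in B_t}E[u(S_{t-1}+mh(p_i),v_t)\mid\cF_{t-1}]
=u(S_{t-1},v_{t-1}).
\]
An empty batch changes nothing. Hence $Ef(S_n)\le Eu(S_n,v_n)\le u(0,Kn)$.
\end{proof}

\begin{lemma}\label{l:moment}
If the law of $\bm p$ is in $\cG(K)\cup\cB(K)$ and $g$ is bounded with $\int_0^1g=0$, then
\[
E\Big|\sum_ig(p_i)\Big|^\alpha\le2Kn\int_0^1|g|^\alpha.
\]
\end{lemma}

\begin{proof}
The inequality of \citet{vBE} states that $E|\sum_t\xi_t|^\alpha\le2\sum_tE|\xi_t|^\alpha$ for martingale differences $\xi_t$. For a graph, \eqref{eq:CW} and convexity bound the left side of the claim by
\[
\sum_A\Pr(I=A)\,E\Big|\sum_{i\in A}d_ig(p_i)\Big|^\alpha\le2E\Big[\sum_{i\in I}d_i^\alpha\Big]\int_0^1|g|^\alpha.
\]
For batches, take $\xi_t=\sum_{i\in B_t}g(p_i)$ and use $E[|\xi_t|^\alpha\mid\cF_{t-1}]\le|B_t|^\alpha\int_0^1|g|^\alpha$.
\end{proof}

\begin{lemma}\label{l:split}
Let $H$ be as in Assumption \ref{a:alt}, and let $1=q_0>\dots>q_J>0$ be any grid. Then $H$ is a mixture $\sum_{j=0}^J\pi_jH_j$ of laws on $[0,1]$, with $\pi_j\le H(q_j)$, such that for each $j<J$ there is a law $H_j'$ satisfying
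\begin{equation}\label{eq:split}
U=\theta_jH_j+(1-\theta_j)H_j',\qquad\theta_j=q_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
By Khintchine's representation, a law with a nonincreasing density on $[0,1]$ is a mixture of the uniform laws on $[0,v]$, $0<v\le1$. For $j<J$ let $\pi_jH_j$ be the part with $q_{j+1}<v\le q_j$, and let $\pi_JH_J$ be the part with $v\le q_J$. If $\pi_j=0$, take $H_j$ uniform on $[0,q_j]$. Since $H_j$ is supported on $[0,q_j]$, we have $\pi_j\le H(q_j)$. For $j<J$ its density is at most $1/q_{j+1}$, so $U-\theta_jH_j$ is a nonnegative measure.
\end{proof}

\section{Proofs of Theorems \ref{t:size} and \ref{t:power}}

\begin{proof}[Proof of Theorem \ref{t:size}]
Markov's inequality and Lemma \ref{l:convex} give
\[
\Pr(T_n>K^{1/\alpha}\bar t_s)\le\frac{E(K^{-1/\alpha}T_n-t_s)_+}{\bar t_s-t_s}\le\frac{E(W-t_s)_+}{\bar t_s-t_s}=s.
\]
Now take a law in $\cG(K_n)$ with $K_n\to1$, and let $A=\{i:d_i\ge2\}$. Uniformly over the class,
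\[
|A|\le\sum_{i\in A}d_i^{\alpha-1}\le\frac{\sum_i(d_i^{\alpha-1}-1)}{1-2^{1-\alpha}}=o(n).
\]
Lemma \ref{l:convex}, applied to the p-values in $A$, gives $E|\sum_{i\in A}h(p_i)|=o(n^{1/\alpha})$. The other p-values are independent, so their contribution to $T_n$ has the law of $(1-|A|/n)^{1/\alpha}W$. Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:power}]
The positive constants $c_k$ and $C_k$ depend only on $\alpha$, $\beta$ and $s$. The function $h$ is continuous and strictly decreasing. Since $\beta>-1$, $q^{1/\alpha}h(q)$ has a positive finite limit as $q\downarrow0$ \citep[Theorem 1.2]{Nolan}. Hence, for $0<q\le1$,
\begin{equation}\label{eq:h}
h(q/4)-h(q/2)\ge c_1q^{-1/\alpha},\qquad h(q/4)-h(1/2)\le C_1q^{-1/\alpha}.
\end{equation}
Define
\[
\psi(u)=n^{-1/\alpha}\int_{q_J/4}^{1/2}1\{q<u\le G(q)\}\,|dh(q)|,\qquad\Psi=\sum_i\psi(U_i).
\]
Concavity gives $G(q)\ge q$, so $p_i\le U_i$. The condition $q<U_i\le G(q)$ is equivalent to $p_i\le q<U_i$. Therefore
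\[
T_n(\bm p)\ge T_n(\bm U)+\Psi,\qquad\bm U=(U_1,\dots,U_n).
\]

We next bound $\Psi$ from below. For $q\le1/2$, concavity and $H(1/2)\ge2/3$ give $H(q)\ge4q/3$. Thus $H(q)-q\ge H(q)/4\ge H(q_j)/16$ for $q\in[q_j/4,q_j/2]$. Summing over these intervals and using \eqref{eq:h}, we get
\[
E\Psi=n^{1-1/\alpha}\epsilon\int_{q_J/4}^{1/2}[H(q)-q]\,|dh(q)|\ge c_1\Lambda/16.
\]
Since $q_J\ge1/n$, \eqref{eq:h} also gives $0\le\psi\le C_1$. Lemma \ref{l:moment} with $g=\psi-\int_0^1\psi$ yields $E|\Psi-E\Psi|^\alpha\le C_2KE\Psi$. Hence
\[
\Pr(\Psi\le E\Psi/2)\le C_3K\Lambda^{1-\alpha}.
\]

If $\Psi>E\Psi/2$ and the adjusted SCT does not reject, then $|T_n(\bm U)|+K^{1/\alpha}\bar t_s\ge E\Psi/2$. Lemma \ref{l:convex} gives $E|T_n(\bm U)|\le K^{1/\alpha}E|W|$, so this event has probability at most $C_4K^{1/\alpha}/\Lambda$. For $\Lambda\ge1$ this is at most $C_4K\Lambda^{1-\alpha}$. For $\Lambda<1$ the theorem holds trivially with $C\ge1$.
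\end{proof}

\section{Proof of Theorem \ref{t:lower}}

For a random vector $\bm p$, let $\Pi\bm p$ be the vector obtained by permuting its coordinates uniformly at random. Each null class $\mathcal N$ is invariant under fixed permutations. Hence
\begin{equation}\label{eq:perm}
E\phi(\Pi\bm p)\le\size(\phi;\mathcal N)\quad\text{whenever the law of $\bm p$ is in $\mathcal N$.}
\end{equation}
We first describe a construction shared by parts (i) and (ii).

\subsection*{The construction}

Apply Lemma \ref{l:split} with the grid in \eqref{eq:Lambda}, so that $\theta_j=q_j/2\le1/2$. A \emph{label} is one of the symbols $U$, $H_j$, $H_j'$. Each index $i$ receives a \emph{target label} and an \emph{actual label}. We then draw $p_i^*$ from the law named by the target label and $p_i$ from the law named by the actual label, using fresh randomness. Labels never depend on the drawn values.

\medskip\noindent\emph{Step 1.}
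Draw $(N_0,\dots,N_J,n-N)$ from the multinomial law with $n$ trials and probabilities $(\epsilon\pi_0,\dots,\epsilon\pi_J,1-\epsilon)$. Call the first $N$ indices signals, $N_j$ of them of type $j$. A signal of type $j$ has target label $H_j$.

If $N>n/2$ or $N_J>0$, declare an initial failure, set all other target labels and all actual labels to $U$, and stop. The terms $j=0$ and $j=J$ of \eqref{eq:Lambda} show that $\epsilon\le\Lambda$ and $\lambda_J\le2\Lambda$. By Markov's inequality, an initial failure has probability at most $2\epsilon+\lambda_J\le4\Lambda$.

\medskip\noindent\emph{Step 2.}
Each of the first $\lfloor n/2\rfloor$ indices forms a batch by itself. A signal of type $j$ independently receives the actual label $H_j$ with probability $\theta_j$, and $H_j'$ otherwise. The other indices in this step have both labels equal to $U$.

For $j<J$, the \emph{debt of type $j$} is the number of target labels $H_j$ minus the number of actual labels $H_j$ assigned so far. After Step 2 it lies between 0 and $N_j$, so its mean is at most $\lambda_j$. On an initial failure we define all debts to be 0.

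\medskip\noindent\emph{Step 3.}
Make a sequence of moves, according to a rule specified below. A \emph{move of type $j$ and size $m$} takes the next $m$ unused indices as a batch. They independently receive the target label $H_j$ with probability $\theta_j$, and $H_j'$ otherwise. Let $D$ be the number that receive $H_j$, and let $R$ be the debt of type $j$ before the move. If $R\ge1$ and $R+D\le m$, put
\[
Y=\begin{cases}R+D&\text{with probability }D/(R+D),\\0&\text{with probability }R/(R+D).\end{cases}
\]
Otherwise put $Y=D$. Give the actual label $H_j$ to a uniformly chosen subset of the batch of size $Y$, and $H_j'$ to the rest. The new debt is $R'=R+D-Y\ge0$.

\medskip\noindent\emph{Step 4.}
Each index left after the last move forms a batch by itself, with both labels equal to $U$.

\medskip
Let $\cF_0$ be generated by $N_0,\dots,N_J$, and let $\cF_t$ also record everything drawn for the first $t$ batches. The type and size of each move will be determined by the past. The construction has three properties.

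First, $\bm p$ is a null vector. In a move, the conditional mean of $Y$ given $D$ and the past is $D$. Each debt is therefore a martingale during Step 3. Moreover, given the past, each index of the batch has actual label $H_j$ with probability $ED/m=\theta_j$. By \eqref{eq:split}, its p-value is uniform given the past. The same is true in Steps 2 and 4, and after an initial failure.

Second, $\Pi\bm p^*$ is an independent sample from $G$. Indeed, by \eqref{eq:split}, the target values in any batch of nonsignals are independent and uniform given the past. Let $\Gamma_i=H_j$ for a signal of type $j$, and $\Gamma_i=U$ otherwise. For bounded functions $f_i$, the product
\[
\prod_{i\in B_1\cup\dots\cup B_t}f_i(p_i^*)\prod_{i\notin B_1\cup\dots\cup B_t}\int f_i\,d\Gamma_i
\]
is then a martingale in $t$. Thus, given $\cF_0$, the $p_i^*$ are independent with laws $\Gamma_i$. The claim follows from the multinomial law in Step 1.

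Third, call the construction \emph{successful} if there is no initial failure and all final debts are 0. For each $j<J$, the indices whose label is $H_j$ or $H_j'$ are then the same for target and actual labels. Since the debts vanish, every symbol occurs equally often as a target label and as an actual label. Given the labels of a successful construction, $\Pi\bm p$ and $\Pi\bm p^*$ therefore have the same law. With \eqref{eq:perm} we obtain
\begin{equation}\label{eq:master}
\pow(\phi;\epsilon,H)\le\size(\phi;\mathcal N)+4\Lambda+\Pr(\text{some final debt is positive}),
\end{equation}
provided that the law of $\bm p$ is in $\mathcal N$.

Define the cost of a move of size $m$ to be $m^\alpha$. Both rules below keep the total cost at most $b=\kappa n$. The moves then use at most $b\le n/2$ indices, so enough indices are available. Also $\sum_t|B_t|^\alpha\le n+b\le Kn$, so the law of $\bm p$ is in $\cB(K)$.

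\subsection*{Proof of (i)}

For $j=0,\dots,J-1$ in turn, make moves of type $j$ and size $m=2R$ until the debt $R$ is 0. End Step 3 early if the next move would bring the total cost above $b$.

To bound the last term in \eqref{eq:master}, consider the debts as Markov chains run without any limit on the cost. Fix $j$, write $\theta=\theta_j$, and let $R_0,R_1,\dots$ be the successive debts of type $j$. Put
\[
M_j=(b\theta)^{1/\alpha},\qquad\tau=\inf\{t\ge0:R_t=0\text{ or }R_t\ge M_j\}.
\]
The maximal inequality for nonnegative martingales gives
\begin{equation}\label{eq:hit}
\Pr\Big(\sup_tR_t\ge M_j\Big)\le\lambda_j/M_j.
\end{equation}

We now bound the cost up to time $\tau$. Let $a=2^{\alpha-1}-1$ and $R\ge1$. If $D>R$, the debt is unchanged. If $D\le R$, then
\[
E[(R')^\alpha\mid R,D]=R(R+D)^{\alpha-1}\ge R^\alpha+aR^{\alpha-1}D,
\]
because $(1+x)^{\alpha-1}\ge1+ax$ on $[0,1]$. Since $D$ is $\Bin(2R,\theta)$ and $\theta\le1/2$,
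\[
E[D1\{D\le R\}\mid R]=2R\theta\Pr\{\Bin(2R-1,\theta)\le R-1\mid R\}\ge R\theta.
\]
Hence $E[(R')^\alpha\mid R]\ge R^\alpha+a\theta R^\alpha$.

If $R_0\ge M_j$, then $\tau=0$. Otherwise $R_{t\wedge\tau}\le2M_j$ for all $t$, because a move at most doubles the debt. Summing the drift inequality and using the martingale property, we get
\[
a\theta\,E\sum_{l<t\wedge\tau}R_l^\alpha\le E[R_{t\wedge\tau}^\alpha1\{R_0<M_j\}]\le(2M_j)^{\alpha-1}\lambda_j.
\]
Let $t\to\infty$ and use $M_j^\alpha=b\theta$. The expected cost of the moves before $\tau$ satisfies
\begin{equation}\label{eq:cost}
E\sum_{l<\tau}(2R_l)^\alpha\le\frac{8b}{a}\cdot\frac{\lambda_j}{M_j}.
\end{equation}
In particular, $\tau$ is finite almost surely.

Suppose that no chain reaches its bound $M_j$ and that the costs before the stopping times sum to at most $b$. Then the rule never ends early and all debts are repaid. By \eqref{eq:hit}, \eqref{eq:cost} and Markov's inequality, the last term in \eqref{eq:master} is at most
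\[
\Big(1+\frac8a\Big)\sum_{j<J}\frac{\lambda_j}{M_j}\le\Big(1+\frac8a\Big)\Big(\frac2\kappa\Big)^{1/\alpha}\Lambda.
\]
This proves (i).\qed

\subsection*{Proof of (ii)}

For each $j<J$, make exactly $2^j$ moves of type $j$ and size
\[
m_j=\lfloor(bq_j/J)^{1/\alpha}\rfloor,
\]
or none if $m_j=0$. The total cost is at most $b$, and the positions of these batches are nonrandom. Join two indices by an edge if they lie in the same batch. A set without edges contains at most one index from each batch. Each of its p-values is uniform given the earlier ones, so they are independent. Since $\sum_id_i^{\alpha-1}=\sum_t|B_t|^\alpha$, the law of $\bm p$ is in $\cG(K)$.

Fix $j$ with $m=m_j\ge1$, and let $R_0$ be the debt after Step 2. Let $\bar D$ be the sum of the counts $D$ over the $2^j$ moves; these counts may be drawn in advance. Then $\bar D$ is binomial with mean $m/2$ and is independent of $R_0$. The inequalities of Markov and Chebyshev give
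\[
\Pr(R_0\ge1,\ R_0+\bar D>m)\le\Pr(R_0>m/4)+\Pr(R_0\ge1)\Pr(\bar D>3m/4)\le\frac{12\lambda_j}{m}.
\]
Now condition on $R_0$ and all the counts, with $R_0\ge1$ and $R_0+\bar D\le m$. The debt stays positive only if $Y=0$ in every move. The probabilities $R/(R+D)$ telescope to $R_0/(R_0+\bar D)\le R_0/(1+\bar D)$. A binomial variable satisfies $E(1+\bar D)^{-1}\le1/E\bar D$, so this case contributes at most $2\lambda_j/m$.

For any $m_j\ge0$, a positive final debt also requires $R_0\ge1$. Its probability is therefore at most
\[
\lambda_j\min\{1,14/m_j\}\le\frac{15\lambda_j}{m_j+1}\le15\Big(\frac J\kappa\Big)^{1/\alpha}\frac{\lambda_j}{(nq_j)^{1/\alpha}}.
\]
Summing over $j$ in \eqref{eq:master} proves (ii).\qed

\subsection*{Proof of (iii)}

Independent clusters cannot react to earlier outcomes. We therefore use a bounded number of scales and succeed on each with probability about $1/e$.

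Every $q\in[1/n,1]$ satisfies $q\le2^{-j}\le2q$ for some $j\le J$. Hence, for large $n$,
\[
n\epsilon H(q)\le2n^{-c}(nq)^{1/\alpha},\qquad1/n\le q\le1.
\]
Let $L=\lceil2/c\rceil$. For the rest of this proof, apply Lemma \ref{l:split} with the grid $q_j=n^{-j/L}$, $0\le j\le L$. Under the alternative, the number $N_j$ of signals of type $j$ has mean
\[
\nu_j=n\epsilon\pi_j\le2n^{-c}(nq_j)^{1/\alpha}.
\]
Call $j$ \emph{active} if $\nu_j\ge n^{-c/4}$. For large $n$ the type $L$ is not active, so at most $L$ types are active. With probability tending to 1 there is no signal of an inactive type.

The total variation distance between $\Bin(n,\epsilon)$ and the Poisson law with the same mean is at most $\epsilon$ \citep{BH}, and $\epsilon\le\Lambda\to0$. With an error of $o(1)$ in total variation, we may thus take the $N_j$ to be independent Poisson variables.

For each active $j$, reserve $k_j$ clusters of size $m_j$, where
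\[
k_j=\lfloor1/(2\theta_j)\rfloor,\qquad m_j=\lfloor n^{c/2}\nu_j\rfloor.
\]
Uniformly over active $j$, we have $k_j\to\infty$, $m_j\to\infty$, $\nu_j/m_j\to0$ and
\begin{equation}\label{eq:clustercost}
k_jm_j^\alpha\le4n^{1+1/L-\alpha c/2}=o(n).
\end{equation}
Define independent variables
\[
A_j=N_j+\Bin\big((k_jm_j-N_j)_+,\theta_j\big).
\]
Then $A_j/m_j\to1/2$ in probability.

Up to a total variation error of $o(1)$, the alternative can be generated as follows. For each active $j$, draw $A_j$ values from $H_j$ and $k_jm_j-A_j$ values from $H_j'$. Draw the remaining values from $U$, and permute at random. To see this, take the $N_j$ signals of type $j$ together with $k_jm_j-N_j$ of the uniform p-values, and split the latter by \eqref{eq:split}.

We now define the null vector $\bm p$. Independently switch on each reserved cluster of type $j$ with probability
\[
\rho_j=\frac{m_j\theta_j}{E\min\{A_j,m_j\}}=\frac{1+o(1)}{k_j}.
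\]
In a cluster that is on, choose a uniform subset whose size is an independent copy of $\min\{A_j,m_j\}$, and draw its p-values from $H_j$. Draw all other p-values in clusters of type $j$ from $H_j'$. Each unreserved index is a cluster by itself, with a uniform p-value. All draws are conditionally independent.

A reserved index of type $j$ uses $H_j$ with probability exactly $\theta_j$, so its p-value is uniform. The clusters are independent. By \eqref{eq:clustercost}, the law of $\bm p$ is in $\cC(K)$ for large $n$.

With probability at least $e^{-L}-o(1)$, exactly one cluster of each active type is on. Given this event, the law of $\Pi\bm p$ is within $o(1)$ of the alternative in total variation, because $\Pr(A_j>m_j)\to0$. By \eqref{eq:perm},
\[
\size(\phi_n;\cC(K))\ge e^{-L}\pow(\phi_n;\epsilon,H)-o(1),
\]
which proves (iii).\qed

\section{Proof of Theorem \ref{t:normal}}

Put $\mu=\sqrt{2r\log n}$, $\epsilon=n^{\gamma-1}$ and $z_q=\Phi^{-1}(1-q/2)$. A signal p-value has distribution function
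\[
H(q)=\Phi(\mu-z_q)+\Phi(-\mu-z_q).
\]
Its density $e^{-\mu^2/2}\cosh(\mu z_q)$ decreases in $q$, and $H(1/2)\to1$. Assumption \ref{a:alt} therefore holds for large $n$. The normal tail estimate gives $H(n^{-x^2})=n^{-(x-\sqrt r)_+^2+o(1)}$ uniformly in $0\le x\le1$. The sum in \eqref{eq:Lambda} has $O(\log n)$ terms, so $\Lambda=n^{\chi+o(1)}$ with
\[
\chi=\max_{0\le x\le1}\Big\{\gamma-(x-\sqrt r)_+^2-\frac{1-x^2}{\alpha}\Big\}.
\]
The maximum is attained at $x=\min\{1,\alpha\sqrt r/(\alpha-1)\}$. Thus
\[
\chi=\begin{cases}
\gamma-1/\alpha+r/(\alpha-1),&\sqrt r\le1-1/\alpha,\\
\gamma-(1-\sqrt r)_+^2,&\sqrt r>1-1/\alpha.
\end{cases}
\]
It follows that $\chi>0$ if $r>r_\alpha(\gamma)$, and $\chi<0$ if $r<r_\alpha(\gamma)$.

In part (i), the variables $U_i=G(p_i)$ are uniform and $p_i=G^{-1}(U_i)$. Since the means are independent of each other and of $\bm Z$, the $U_i$ satisfy Assumption \ref{a:G} with the graph of $\bm Z$. Theorem \ref{t:power} applies, with $\Lambda\to\infty$.

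In part (ii), $\Lambda\le n^{-c}$ for some $c>0$ and all large $n$. The first two claims follow from Theorem \ref{t:lower}. For the last claim, take $K_n=1+1/\log n$. By Theorem \ref{t:size}, the size of the original SCT over $\cG(K_n)$ tends to $s$. By Theorem \ref{t:lower}(ii), its power is at most
\[
s+o(1)+C(\log n)^{2/\alpha}n^{-c}=s+o(1).
\]
Its power is at least $s$, because $p_i\le U_i$ and the $U_i$ are independent and uniform.\qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{AS}
Alon, N. and J. H. Spencer (2016). \emph{The Probabilistic Method} (4th ed.). Wiley.

\bibitem[Barbour and Hall(1984)]{BH}
Barbour, A. D. and P. Hall (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

\bibitem[Cai and Wu(2014)]{CW}
Cai, T. T. and Y. Wu (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60, 2217--2232.

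\bibitem[Chiang et~al.(2023)]{CSW}
Chiang, H. D., Y. Sasaki, and Y. Wang (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

\bibitem[Dubins and Savage(1965)]{DS}
Dubins, L. E. and L. J. Savage (1965). \emph{How to Gamble If You Must}. McGraw-Hill.

\bibitem[Fang et~al.(2021)]{FTC}
Fang, Y., G. C. Tseng, and C. Chang (2021). Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. arXiv:2103.12967.

\bibitem[Gui et~al.(2025)]{GMWW}
Gui, L., T. Mao, J. Wang, and R. Wang (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

\bibitem[Hall and Jin(2010)]{HJ}
Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.

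\bibitem[Ingster(1997)]{Ing}
Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

\bibitem[Janson(2004)]{Jan}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

\bibitem[Kotekal and Gao(2021)]{KG}
Kotekal, S. and C. Gao (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

\bibitem[Ling and Rho(2021)]{LR}
Ling, X. and Y. Rho (2021). Stable combination tests. arXiv:2108.07876.

\bibitem[Liu and Xie(2020)]{LX}
Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

\bibitem[Meilijson and N\'adas(1979)]{MN}
Meilijson, I. and A. N\'adas (1979). Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.} 16, 671--677.

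\bibitem[Nolan(2020)]{Nolan}
Nolan, J. P. (2020). \emph{Univariate Stable Distributions: Models for Heavy Tailed Data}. Springer.

\bibitem[Ota(2026)]{Ota}
Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

\bibitem[Puccetti and R\"uschendorf(2014)]{PR}
Puccetti, G. and L. R\"uschendorf (2014). Asymptotic equivalence of conservative value-at-risk- and expected shortfall-based capital charges. \emph{J. Risk} 16(3), 3--22.

\bibitem[von Bahr and Esseen(1965)]{vBE}
von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

\bibitem[Vovk and Wang(2020)]{VW}
Vovk, V. and R. Wang (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.

\bibitem[Wilson(2019)]{W19}
Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116, 1195--1200.

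\bibitem[Wilson(2021)]{W21}
Wilson, D. J. (2021). The L\'evy combination test. arXiv:2105.01501.

\bibitem[Yang and Xue(2026)]{YX}
Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent p-values for global hypothesis testing. arXiv:2609.30744.

\end{thebibliography}

\end{document}
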